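# Deconvolution with unknown error distribution when only high readings are repeated

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent variable is measured with an additive error of unknown distribution. It is measured again only if the first reading exceeds a threshold, and the second reading may be shifted by an unknown constant treatment effect. The errors are i.i.d., independent of the latent variable and symmetric, and their characteristic function has no zero. We prove that the latent distribution, the error distribution and the effect are identified for every threshold that is exceeded with positive probability. No moment, tail or smoothness condition is needed, and a minimum distance estimator is consistent.

For rates we also assume latent mass above the threshold, a nondegeneracy condition, a moment of some positive order, and a regular decay of the error characteristic function, which covers Laplace but not Gaussian errors. The effect is then estimated at the parametric rate, and a penalized density estimator satisfies an oracle inequality of the form known for replicates taken at random.

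**Keywords.** Adaptive estimation. Deconvolution. Identifiability. Nevanlinna class. Regression to the mean. Selective replication.

## 1 Introduction

We study the measurement model

$$Y_{j,1}=X_j+\varepsilon_{j,1},\qquad j=1,\dots,n+M, \tag{1}$$

in which the distributions of $X$ and $\varepsilon$ are both unknown. The last $M$ units are eligible for a second measurement

$$Y_{j,2}=X_j+\theta+\varepsilon_{j,2},\qquad\text{observed only if } Y_{j,1}>c. \tag{2}$$

The threshold $c$ is known. The unknown constant $\theta$ is zero for a plain retest, and otherwise represents the effect of a treatment given to the selected units. The aim is to recover the two distributions and $\theta$.

Without selection and with $\theta=0$, this is the repeated measurement model. Its identification goes back to Kotlarski (1967). For symmetric errors, Delaigle et al. (2008) estimate the error distribution from the differences $Y_{j,2}-Y_{j,1}$. Kappus and Mabon (2013) combine single measurements with a replicated subsample and prove an oracle inequality for a data driven cutoff. Other assumptions are treated by Neumann (2007), Comte and Kappus (2015) and Capitao-Miniconi et al. (2024).

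In all these works, the decision to repeat a measurement is independent of its value. In practice, a measurement is often repeated because it was abnormal. Manathunga et al. (2026) study this design in blood donor screening, and point out that decisions depend on the shapes of both distributions.

Selection invalidates the usual method. Among the retested units, the first error is biased upwards and depends on $X$, so the differences mix the error distribution, the effect $\theta$ and regression to the mean. Reweighting cannot correct this, because units below the threshold are never retested. The classical corrections assume a normal population (James, 1973), or an arbitrary population with normal errors (Robbins and Zhang, 1988, 1989).

We show that no parametric assumption is needed. Symmetry and a nonvanishing error characteristic function, which Kappus and Mabon (2013) assume for random replication, identify the whole model however high the threshold is, provided that it can be exceeded. We are not aware of an earlier identification result for (1)–(2) with both distributions unknown and nonparametric, even for $\theta=0$.

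Under the additional assumptions (A3)–(A5) below, we also prove that identification is stable. This gives a $\sqrt M$-consistent estimator of $\theta$ without a control group, and an oracle inequality for the density of $X$.

Other incomplete versions of Kotlarski's problem are studied by Cho et al. (2024) and Luo (2026), who observe order statistics of the measurements. Our proof is closer to work on measures determined by their restriction to a half-line, see Ostrovskii (1985) and especially Kwaśnicki (2020). From the latter we take the idea of showing that a characteristic function has bounded type and then examining its canonical factors one by one. Kwaśnicki uses all convolution powers of one measure. Here there are two unknown measures and two readings, and both steps need different arguments.

Section 2 states the assumptions and the identification and stability theorems. Section 3 introduces the estimators and bounds their risk. Section 4 gives two counterexamples and a lower bound, and Section 5 discusses what remains open. The proofs are in Section 6.

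## 2 Statistical model, identification and stability

**Notations.** The Fourier transform of a measure is $\nu^*(s)=\int e^{isx}\nu(dx)$, and similarly for functions and tempered distributions. The $\mathbb L^2$ norm is $\|\cdot\|$. We write $\langle t\rangle=1+|t|$ and $\rho(t)=\log(e+|t|)$. The constant $C$ may change from line to line.

### 2.1 Statistical model

All the variables $X_j,\varepsilon_{j,k}$ are independent, with $X_j\sim F$ and $\varepsilon_{j,k}\sim G$. The parameter is $\omega=(F,G,\theta)$, and we put $A=F^*$ and $B=G^*$. We assume:

**(A1)** $B(t)\ne0$ for all $t\in\mathbb R$.

**(A2)** $G$ is symmetric.

Together these mean that $B>0$. Let $\mathcal P$ be the slightly larger set of all parameters with $B\ge0$. Convergence in $\mathcal P$ means weak convergence of $F$ and $G$ and convergence of $\theta$. Quantities attached to a second parameter $\omega'$ carry a prime.

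The law of the data from an eligible unit is described by

$$q(s)=\mathbb E e^{isY_1}=A(s)B(s),\qquad \Psi(s,t)=\mathbb E\big[\mathbb 1\{Y_1>c\}e^{isY_1+itY_2}\big].$$

### 2.2 Identification and stability

**Theorem 2.1.** *Let $\omega$ satisfy (A1), (A2) and $\mathbb P(Y_1>c)>0$. If $\omega'\in\mathcal P$ has $q'=q$ and $\Psi'=\Psi$, then $F'=F$, $G'=G$ and $\theta'=\theta$.*

Neither distribution needs a density, and $A$ may have zeros. In particular, the probability $\mathbb P(X>c,\,Y_1\le c)$ of a missed case is identified, although no such unit is ever retested.

The theorem also covers any design in which the retest probability depends only on $Y_1$ and is positive on $(c,\infty)$, since $\Psi$ is then determined by the data. Selection of low readings follows by reflection.

To obtain rates, we measure the distance between observed laws by

$$d(\omega,\omega')=\sup_s\frac{|q-q'|(s)}{\rho(s)}+\sup_{s,t}\frac{|\Psi-\Psi'|(s,t)}{\rho(|s|+|t|)}. \tag{3}$$

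A set $\mathcal C\subset\mathcal P$ is called *regular* if it is compact and its elements satisfy (A1), (A2) and the next two conditions.

**(A3)** There are $\ell\ge0$ and a bounded function $\eta$ vanishing at infinity, both common to $\mathcal C$, such that
$$|B(t+v)/B(t)-1|\le\eta(t)\langle v\rangle^{\ell}\qquad\text{for all }t,v.$$

**(A4)** $\mathbb P(X>c)>0$, and there is no $t$ for which $\Psi(\cdot,t)\equiv0$.

By Potter's bounds, any single positive, regularly varying $B$ satisfies (A3). Examples are the Laplace and symmetric gamma laws. The Gaussian law does not satisfy (A3).

The second part of (A4) is the analogue of (A1) for the selected units. For Laplace errors it follows from the first part. Indeed, $\Psi(\cdot,t)\equiv0$ means that $(e^{it\cdot}F)*G$ vanishes on $(c,\infty)$, and convolution with $G$ is inverted by a differential operator.

**Theorem 2.2.** *Let $\mathcal C$ be regular. There are $C_0,d_0>0$ such that, for all $\omega\in\mathcal C$ and $\omega'\in\mathcal P$ with $d=d(\omega,\omega')\le d_0$,*

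$$|\theta'-\theta|\le C_0d,\qquad \Big|\frac{B'(t)}{B(t)}-1\Big|\wedge1\le C_0\,\frac{d\,\rho(t)}{B(t)^2}\quad\text{for all }t\in\mathbb R .$$

With random replication one estimates $B^2$ directly, and an error $d\rho$ in $B^2$ gives a bound of this same form. Selection changes only the constant. No regularity is required of $\omega'$, so an estimator does not need to know $\mathcal C$.

## 3 Adaptive estimation procedure

Let $\hat q_M$ and $\hat\Psi$ be the empirical versions of $q$ and $\Psi$ from the $M$ eligible units. Let $\hat d(\omega')$ be (3) with $(q,\Psi)$ replaced by $(\hat q_M,\hat\Psi)$. Following Neumann (2007) and Neumann and Reiß (2009), we use minimum distance.

The space $(\mathcal P,d)$ is separable, because the weighted functions in (3) are continuous and vanish at infinity. Fix a dense sequence, and let $\hat\omega=(\hat F,\hat G,\hat\theta)$ be its first element with
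$$\hat d(\hat\omega)\le\inf_{\mathcal P}\hat d+1/M.$$

**Proposition 3.1.** *Under the assumptions of Theorem 2.1, $\hat\omega\to\omega$ almost surely as $M\to\infty$.*

Suppose now that $F$ has a density $f\in\mathbb L^2$, and define $f_m$ by $f_m^*=A\mathbb 1_{[-m,m]}$. Let $\hat q_n$ be the empirical characteristic function of the first $n$ readings. As in Kappus and Mabon (2013), we bound the denominator from below by a frequency dependent threshold:

$$k_M(t)=(\rho(t)\log M)^{1/2}M^{-1/4},\qquad \tilde B=\hat G^*\vee k_M,\qquad \hat f_m(x)=\frac1{2\pi}\int_{-m}^m e^{-itx}\frac{\hat q_n(t)}{\tilde B(t)}\,dt .$$

With $\mathcal M_n=\{1,2,4,\dots\}\cap[1,n]$, select

$$\hat m=\operatorname*{argmin}_{m\in\mathcal M_n}\big\{-\|\hat f_m\|^2+\widehat{\rm pen}(m)\big\},\qquad \widehat{\rm pen}(m)=\frac{16m}{\pi n}\max_{|t|\le m}\tilde B(t)^{-2}.$$

We add a moment condition.

**(A5)** $\sup_{\mathcal C}\mathbb E|Y_1|^p<\infty$ for some $p>0$.

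**Theorem 3.2.** *Let $\mathcal C$ be regular and satisfy (A5), and let $M\ge3$. For all $\omega\in\mathcal C$,*

$$\mathbb E\big[|\hat\theta-\theta|^2\wedge1\big]\le C/M. \tag{4}$$

*If moreover $F$ has a density with $\|f\|\le L$, then*

$$\mathbb E\|\hat f_{\hat m}-f\|^2\le C\min_{m\in\mathcal M_n}\Big\{\|f-f_m\|^2+\frac mn\max_{|t|\le m}B^{-2}+\int_{-m}^m|A|^2\Big(1\wedge\frac{k_M^4}{B^4}\Big)\Big\}+\frac Cn+\frac CM. \tag{5}$$

*The constants depend only on $\mathcal C$ and $L$.*

When $B\asymp\langle t\rangle^{-\gamma}$ and $n\ge M$, the three terms in (5) are, up to logarithms, no larger than those of Kappus and Mabon (2013) for random replication.

**Corollary 3.3.** *In the setting of Theorem 3.2, suppose that $B(t)\ge L^{-1}\langle t\rangle^{-\gamma}$ and $\int|A|^2\langle t\rangle^{2\beta}\le L$, where $\beta,\gamma>0$. Then*

$$\mathbb E\|\hat f_{\hat m}-f\|^2\le C\Big(n^{-\frac{2\beta}{2\beta+2\gamma+1}}+(\log M)^4M^{-(\frac{\beta}{2\gamma}\wedge1)}\Big).$$

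This follows from (5) with $m\asymp n^{1/(2\beta+2\gamma+1)}\wedge M^{1/(4\gamma)}$. If $M\asymp n$ and $\beta>\gamma-1/2$, the first term dominates. It is the classical rate for a known error distribution, and it is reached without knowledge of $\beta$, $\gamma$ or $\theta$.

## 4 Counterexamples and a lower bound

In this section $\theta=0$ is known, and all sums have independent terms.

**Symmetry cannot simply be dropped.** Let $Z$ be standard exponential, and let $V,V'$ be Bernoulli variables with odds $e$ and $e^{-2}$. Their characteristic functions have no zeros. With $c=2$, compare

$$X\sim Z+V',\quad \varepsilon\sim V\qquad\text{and}\qquad X\sim Z+V,\quad \varepsilon\sim V'.$$

The law of $Y_1$ is the same in both models. Conditioning on $Y_1=y>2$ multiplies the odds of $\varepsilon_1$ by $e$. So $\varepsilon_1$ is conditionally distributed as $1-V'$ in the first model and as $1-V$ in the second. In both, $Y_2-Y_1$ is conditionally distributed as $V+V'-1$. The observed laws agree, although the error laws are not translates of each other.

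**A bounded window is not enough.** Let $V$ have law $\frac12\delta_0+\frac12\mathcal U[-1,1]$, and let $V'\sim10V$. Both characteristic functions are positive. Retest only if $Y_1\in(2,8)$, and compare $X\sim V$, $\varepsilon\sim V'$ with $X=0$, $\varepsilon\sim V+V'$.

The density of $V'$ is constant on $(1,9)$, so a reading in the window carries no information on $X$. In both models $Y_1\sim V+V'$, and $Y_2$ has this same law given any $Y_1\in(2,8)$.

**Optimality for Laplace errors.** Let $G$ have density $g(x)=e^{-|x|}/2$, so that $\gamma=2$. Let $f$ range over the densities on $[c+1,c+2]$ that satisfy the Sobolev bound of Corollary 3.3, with $L$ large. This class is regular. Its minimax risk is at least of order $n^{-2\beta/(2\beta+5)}$, even if $G$ is known and all of $n$ units are measured twice.

To see this, fix a smooth bump $\psi$. Perturb a smooth density, where it is bounded below, by small multiples of $\pm h^\beta\psi''((x-x_j)/h)$ on about $1/h$ disjoint intervals $I_j$ of length of order $h$. After two integrations by parts, one sign change alters the density of $(Y_1,Y_2)$ by at most
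$$Ch^{\beta+2}g(y_1)g(y_2)\big(h+\mathbb 1_{I_j}(y_1)+\mathbb 1_{I_j}(y_2)\big).$$
That density is at least $g(y_1)g(y_2)/C$, so the $\chi^2$ divergence is $O(h^{2\beta+5})$. Assouad's lemma with $h\asymp n^{-1/(2\beta+5)}$ gives the claim. Hence Corollary 3.3 is rate optimal on this class when $M\asymp n$ and $\beta>3/2$.

## 5 Concluding remarks

Under (A1) and (A2), retesting only high readings identifies everything that random replication does, and separates a constant treatment effect from regression to the mean.

The quantitative results are narrower. For Gaussian and other supersmooth errors we prove identification and consistency, but no rate. The constant in Theorem 2.2 comes from a compactness argument, so its growth with $c$ is not explicit. Finally, $\hat\omega$ is defined by a nonconvex minimization, for which we give no efficient algorithm.

## 6 Proofs

By translating $X$, we assume $c=0$.

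### 6.1 Proof of Theorem 2.1

Theorem 2.2 will need a linearized version of Theorem 2.1, so we prove both together. For $\delta\in\{0,1\}$, put
$$x\oplus y=x+y+\delta xy,\qquad x\ominus y=\frac{x-y}{1+\delta y},\qquad \ominus y=0\ominus y.$$
Thus $\oplus$ is addition if $\delta=0$, and corresponds to multiplying $1+x$ and $1+y$ if $\delta=1$.

In Sections 6.1–6.3, a single subscript on a function of $s$ denotes translation: $A_u(s)=A(s+u)$. We consider two settings. In both, $\omega$ is as in Theorem 2.1, $\vartheta\in\mathbb R$, and $a$ is real, even and continuous with $a(0)=0$.

- **(N)** Here $\delta=1$ and $\omega'$ is as in Theorem 2.1. We set $a=B'/B-1$, $\vartheta=\theta'-\theta$, $b(s)=e^{-i\vartheta s}(1+a(s))-1$ and $U(s)=e^{i\vartheta s}A'(s)$.
- **(L)** Here $\delta=0$, $\mathbb P(X>0)>0$ and $a$ grows at most polynomially. We set $b(s)=a(s)-i\vartheta s$ and $U=A$. We assume that each $H_{t0}$ defined below is the Fourier transform of a distribution supported in $(-\infty,0]$.

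Put $\mu=1+\delta a\ge0$ and $w=1+\delta b$, so that $A=Uw$. Define

$$N_{uv}=b_u-\big(b_v\oplus a(u-v)\big),\qquad H_{uv}=U_uB_vN_{uv},\qquad Q_{uv}=A_uB_v .$$

Theorem 2.1 is case (N) of the following statement.

**Proposition 6.1.** *In both settings, $a\equiv0$ and $\vartheta=0$.*

Let $\mathbb K$ be the field of boundary values of meromorphic functions of bounded type in the lower half-plane. Its properties, including the inner *numerator* and *denominator* of an element, are recalled in the Appendix.

In case (N),
$$H_{t0}=A_tB-e^{i\vartheta t}\mu(t)A'_tB'. \tag{6}$$
Hence $e^{i\theta t}B(t)H_{t0}(s)$ is the difference of the two joint characteristic functions of $(Y_1,Y_2)$. Since $\Psi=\Psi'$, it is the transform in $s$ of a measure on $(-\infty,0]$. In case (L), $H_{t0}/(1+is)^j$ lies in the Hardy space $\mathcal H^2$ for large $j$. As $H_{uv}$ is a translate of $H_{u-v,0}$, in both cases

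$$H_{uv}\in\mathbb K,\quad\text{with trivial denominator.} \tag{7}$$

Suppose first that $a\equiv0$ and $\vartheta\ne0$. For small $t\neq0$, $H_{t0}$ is a nonzero constant times $Q_{t0}$, so $(e^{it\cdot}F)*G$ vanishes on $(0,\infty)$. Letting $t\to0$ contradicts $\mathbb P(Y_1>0)>0$. **From now until the end of Section 6.3, we assume $a\not\equiv0$** and seek a contradiction.

We have $H_{t0}(-t)=-B(t)\,(b(-t)\oplus a(t))$, which is nonzero when $a(t)\neq0$. By (7), it follows that $U\ne0$ a.e. If $H_{t0}=0$, then $a(t)=0$ and $b_t=b$, so $t$ belongs to the discrete group $\Lambda$ of periods of $a$. Thus

$$H_{uv}\ne0\text{ a.e. whenever }u-v\notin\Lambda. \tag{8}$$

Also $w\ne0$ a.e. Otherwise $\delta=1$, and $N_{t0}=w_t-\mu(t)w$ would vanish on a set of positive measure for every small $t$. Hence $A\neq0$ a.e.

The next lemma is proved in Section 6.2.

**Lemma 6.2.** *$Q_{uv}\in\mathbb K$ for all $u,v$.*

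In particular, $q=Q_{00}\in\mathbb K$. Its denominator is nontrivial, since otherwise $q\in\mathcal H^\infty$ and $Y_1\le0$ almost surely. We will exclude each kind of factor from this denominator.

For a nonconstant inner function $J$, let
$$\mathcal I_J=\{Jh_1/h_2:\ h_1,h_2\in\mathcal H^\infty,\ \text{the inner factor of $h_2$ is coprime with }J\}.$$
This is a group under $\oplus$ and contains no nonzero constant. Write $r\equiv r'\pmod J$ if $r\ominus r'\in\mathcal I_J$.

The identity
$$-H_{uv}/Q_{uv}=a(u-v)\oplus(b_v\ominus b_u)$$
shows that $b_u\ominus b_v\in\mathbb K$ for small $u-v$, and hence for all $u,v$. With (7), it also gives

$$J\text{ divides the denominator of }Q_{uv}\ \Longrightarrow\ \mu(u-v)\neq0\ \text{ and }\ b_u\ominus b_v\equiv a(u-v)\pmod J. \tag{9}$$

Let $r^h=a_h\ominus a$. Then $b_h\ominus b=r^h\oplus e_h$, where the constant $e_h$ is $e^{-i\vartheta h}-1$ in (N) and $-i\vartheta h$ in (L). So $r^h\in\mathbb K$. Moreover,

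$$r^h\text{ constant}\ \Longrightarrow\ a(h)=0, \tag{10}$$

as one sees by evaluating $a(s+h)=a(s)\oplus r^h$ at $s=0$ and $s=-h$. Finally, note that $Q_{v0}Q_{0v}=q\,q_v$.

• *Exponential factor.* Suppose that the denominator of $q$ contains a factor $e^{-i\alpha s}$ with $\alpha>0$. Then, for every $v$, the denominator of $Q_{v0}$ or of $Q_{0v}$ contains an exponential factor. By (9), $b_v\ominus b$ is congruent, modulo an exponential, to a constant $\chi(v)\in\{a(v),\ominus a(v)\}$.

These congruences are preserved by translation, so $\chi(u+v)=\chi(u)\oplus\chi(v)$. Thus $\log(1+\chi)$ in (N), or $\chi$ in (L), is additive and bounded near zero, and is therefore linear. Hence $\log\mu$, respectively $a$, is a multiple of $|s|$. Every $r^h$ is then constant on a half-line, and so is constant. By (10), $a\equiv0$, a contradiction.

So there is no exponential factor. Let $I$ be a single Blaschke factor of the denominator of $q$ if there is one, and the whole denominator otherwise. For any fixed inner function $J'$, the functions $I$ and $J'_v$ are coprime for a.e. $v$. For zeros this holds by countability. For singular measures it follows from Fubini's theorem, since almost every translate of a Lebesgue null set is null for a given $\sigma$-finite measure.

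Fix $h$. For a.e. $v$, $I$ is therefore coprime with the numerators and denominators of $q_v$, $A_{v+h}/A_v$ and $B_{v+h}/B_v$. Then some nonconstant divisor $J$ of $I$ divides the denominators of both $Q_{v0}$ and $Q_{v+h,0}$, or of both $Q_{0v}$ and $Q_{0,v+h}$. Apply (9) twice and take the $\ominus$-difference. For a.e. $v$ and one of the two signs,

$$r^h(\cdot+v)-\zeta_\pm(v)\in\mathcal I_J,\qquad \zeta_+=r^h\ominus e_h,\quad \zeta_-=(\ominus r^h)\ominus e_h. \tag{11}$$

• *Singular factor.* Suppose that $I$ is singular, and take $h$ with $a(h)\ne0$. Then $r^h$ and $\zeta_\pm$ are nonconstant elements of $\mathbb K$, continuous on an open set of full measure. By (11), one of $\zeta_\pm$ maps a compact set of positive measure onto a compact subset of the set $Z(r^h)$ of Lemma A.1. This contradicts that lemma.

• *Pole.* Suppose that $I$ vanishes at $z_0$, where $\operatorname{Im}z_0<0$. By (11), one of the identities $r^h(\cdot+z_0)=\zeta_\pm$ holds on a set of positive measure, and hence in $\mathbb K$. With the minus sign, $r^h$ has period $2z_0$. With the plus sign, $r^h(\cdot+z_0)=r^h\ominus e_h$.

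In case (N), $r^h$ thus has a nonreal period whenever $\vartheta h\in\pi\mathbb Q$, and is then constant. By (10), $a$ vanishes on a dense set, a contradiction.

In case (L), $r^h$ differs by a linear function from an element with a nonreal period. So every $r^h$ is affine, which forces $a(s)=\alpha s^2$ with $\alpha\ne0$. Then
$$H_{t0}=it\,A_t\,\nu^*,\qquad \nu=2\alpha\,\partial G-\vartheta G .$$
For $\phi\in C_c^\infty(0,\infty)$, assumption (L) gives
$$\int e^{itx}\,\nu(\phi(x+\cdot))\,F(dx)=0\qquad\text{for all }t\neq0.$$
Hence $\nu(\phi(x+\cdot))=0$ on the support of $F$, which contains a point $x_0>0$. So $\nu=0$ on $(-x_0,\infty)$, and on this interval $G$ has a density proportional to $e^{\vartheta x/2\alpha}$.

Symmetry near zero and finiteness of $G$ force this density to vanish. This contradicts $G([0,\infty))\ge1/2$. □

### 6.2 Proof of Lemma 6.2

Put $\tau=B/U$ and
$$\sigma=-(a\oplus a)=-a(1+\mu),\qquad D^y(u,x)=a(u-x)-\big(a(u-y)\oplus a(x-y)\big).$$
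The zeros of $\sigma$ are those of $a$. Expanding both sides, separately for $\delta=0$ and $\delta=1$, gives

$$N_{uv}+\mu(u-v)N_{vu}=\sigma(u-v)\,w_u, \tag{12}$$
$$D^y(u,z)N_{zy}-D^z(u,y)N_{yz}=\sigma(y-z)\,(N_{uy}-N_{uz}), \tag{13}$$
$$w_u\big[D^y(u,z)N_{yz}-D^z(u,y)N_{zy}\big]=\sigma(y-z)\,(w_zN_{yu}-w_yN_{zu}). \tag{14}$$

For $\delta=1$ it is convenient to use $N_{uv}=w_u-\mu(u-v)w_v$ and $\sigma=1-\mu^2$. Multiplying (12) by $U_uB_v$ yields

$$\sigma(u-v)\,Q_{uv}=H_{uv}+\mu(u-v)\frac{\tau_v}{\tau_u}H_{vu}. \tag{15}$$

It suffices to show that the group $\Gamma=\{v:\tau_v/\tau\in\mathbb K\}$ is all of $\mathbb R$. Indeed, (15) then gives $Q_{uv}\in\mathbb K$ for $u-v$ in an interval. Hence $B_v/B\in\mathbb K$ for small $v$, and so for all $v$. The lemma follows.

If $\sigma$ vanishes on an interval, (15) and (8) show that $\Gamma$ contains an interval, and we are done. We may therefore assume that $\{\sigma\ne0\}$ is dense.

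Call $(x,y,z)$ *admissible* if $\sigma(x-y)\sigma(y-z)\sigma(z-x)\ne0$. For such triples define

$$E(u;x,y,z)=H_{uy}H_{xz}\frac{D^z(u,x)}{\sigma(x-z)}-H_{uz}H_{xy}\frac{D^y(u,x)}{\sigma(x-y)}\ \in\mathbb K .$$

Define $\tilde E$ in the same way, with the two indices of each $H$ exchanged. Summing over cyclic permutations of $(x,y,z)$, we have

$$\sum_{\rm cyc}\tau_x\,E(u;x,y,z)=0,\qquad \sum_{\rm cyc}\tau_x^{-1}\tilde E(u;x,y,z)=0. \tag{16}$$

Indeed, by (13) and (14) the two sums equal
$$U_uB_xB_yB_z\sum_{\rm cyc}N_{ux}(N_{uy}-N_{uz})\quad\text{and}\quad \frac{U_xU_yU_zB_u}{w_u}\sum_{\rm cyc}N_{xu}(w_zN_{yu}-w_yN_{zu}),$$
and the terms cancel in pairs. The next lemma covers the case where one of these relations is empty.

**Lemma 6.3.** *Suppose that $\{\sigma\neq0\}$ is dense, and that $E$ or $\tilde E$ vanishes for all $u$ and all admissible triples. Then $\delta=0$ and $b\in\mathbb K$.*

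In that case $Q_{uv}=H_{uv}/N_{uv}\in\mathbb K$ for $u-v\notin\Lambda$. The identity $Q_{uv}=Q_{uv'}Q_{u'v}/Q_{u'v'}$ gives the remaining pairs.

Otherwise, some $E(u;x,y,z)$ is nonzero, and by continuity it stays nonzero for $x$ in an interval. By (16), the corresponding $\tau_x$ span a $\mathbb K$-vector space of dimension at most two.

Pass to a subinterval on which this dimension is minimal. All its subintervals give the same span, so the span is invariant under small translations, and hence under all translations. Thus all the $\tau_x$ lie in a space of dimension at most two. Using $\tilde E$, the same holds for the $1/\tau_x$.

Suppose that $\Gamma\ne\mathbb R$. A proper subgroup of $\mathbb R$ has infinite index, so we can choose $x,y,z$ in distinct cosets. Then
$$\tau_z=h_1\tau_x+h_2\tau_y,\qquad \tau_z^{-1}=h_3\tau_x^{-1}+h_4\tau_y^{-1},$$
with nonzero $h_j\in\mathbb K$. Multiplying these equations shows that $\xi=\tau_x/\tau_y$ is quadratic over $\mathbb K$, and that $\mathcal A=\mathbb K+\mathbb K\xi$ contains $1/\xi$. So $\mathcal A$ is the algebra generated by all the ratios $\tau_u/\tau_v$. It is two-dimensional and translation invariant.

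Completing the square, write $\mathcal A=\mathbb K+\mathbb K\lambda$ with $\lambda^2=S\in\mathbb K\setminus\{0\}$. Since $\lambda_v\notin\mathbb K$ and $\lambda_v^2\in\mathbb K$, we must have $\lambda_v/\lambda\in\mathbb K$. Thus $S_v/S$ is a square in $\mathbb K$.

The zeros and poles of $S$ of odd order therefore form a discrete set that is invariant under all real translations. This set is empty, so $S$ is a square in $\mathbb K$, and we may assume $\lambda^2=1$. Then $v\mapsto\lambda_v/\lambda$ is a homomorphism from $\mathbb R$ to $\{\pm1\}$, which must be trivial. So $\lambda$ is a.e. constant, contradicting $\lambda\notin\mathbb K$. □

### 6.3 Proof of Lemma 6.3

The hypothesis leads to an addition law with elliptic solutions. Related equations are solved for analytic functions by Braden and Buchstaber (1997). Our $a$ is only continuous, so we argue directly.

By density and continuity, for all real arguments,

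$$N_{uy}N_{xz}D^z(u,x)\,\sigma(x-y)=N_{uz}N_{xy}D^y(u,x)\,\sigma(x-z), \tag{17}$$

or the same holds with the indices of each $N$ exchanged. Multiply (17) by its copy with $u$ and $x$ interchanged, and cancel the factors $N$ using (8). It follows that
$$\frac{\sigma(u-y)\sigma(x-y)-D^y(u,x)^2}{\sigma(u-y)\sigma(x-y)\sigma(u-x)}$$
does not depend on $y$. Expanding the numerator shows that this expression is symmetric in $u,x,y$. It is therefore a real constant $\kappa$, and for all $s,t$,

$$\big[a(s+t)-(a(s)\oplus a(t))\big]^2=\sigma(s)\sigma(t)\big(1-\kappa\sigma(s+t)\big). \tag{18}$$

**Solving (18).** Let $R=\sigma(1-\kappa\sigma)$, a nonzero polynomial in $a$. On a compact interval where $R\ne0$, (18) gives, uniformly as $t\to0$,
$$a(s+t)-a(s)=\pm|\sigma(t)|^{1/2}\big(|R(s)|^{1/2}+o(1)\big).$$
By continuity, the sign does not depend on $s$. Integrate over $s\in[s_0,s_1]$ and divide by $t$.

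We can choose such an interval with $a(s_0)\neq a(s_1)$. This shows that $|\sigma(t)|^{1/2}/|t|$ has a limit $\lambda_0\in(0,\infty)$. It follows that $a$ is strictly monotone on every interval where $R\ne0$, with
$$|da/ds|=\lambda_0|R|^{1/2}.$$

Let $(0,T)$ be the maximal such interval starting at zero. If $T<\infty$, then $\kappa\sigma(T)=1$, and (18) gives
$$a(T+t)\oplus a(t)=a(T)\qquad\text{for all }t. \tag{19}$$

If $\delta=0$, the differential equation gives $a=\alpha s^2$, $\alpha\sinh^2\lambda s$ or $\alpha\sin^2\lambda s$ on $(0,T)$. In the last case, (19) extends the formula to $\mathbb R$. Polynomial growth excludes $\sinh^2$. In the other two cases $b\in\mathbb K$, as claimed.

If $\delta=1$, the equation reads
$$(d\mu/ds)^2=\lambda_0^2\,|(1-\mu^2)(1-\kappa+\kappa\mu^2)|.$$
A decreasing solution crosses zero unless $\kappa\ge1$, and an increasing one explodes unless $\kappa\le0$. Using (19) again, $\mu$ or $1/\mu$ equals $\cosh\lambda s$ or the Jacobi function $\operatorname{dn}(\lambda s,k)$, with $0<k<1$. We exclude both possibilities.

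**The hyperbolic case.** Since $B'=\mu B$ and $A=\mu A'$, we have $|A|,B'\le\mu$ and $|A'|,B\le1/\mu$. By (6), every $H_{t0}$ decays exponentially. An element of $\mathbb K$ with this property is zero, contradicting (8).

**The elliptic case.** Here $\mu$ has a nonzero imaginary period $i\varpi$, and (17) extends meromorphically in $u$. At $u=y+i\varpi$,
$$D^y(u,x)=0,\qquad N_{uy}=-N_{yu}=(e^{\vartheta\varpi}-1)w_y.$$
The other factors on the left of (17) are nonzero for generic arguments. So $\vartheta=0$.

As $\mu>0$, we may exchange $\omega$ and $\omega'$ and rescale, so that $\mu=\operatorname{dn}$. The addition formula
$$\operatorname{dn}(s+t)-\operatorname{dn}s\operatorname{dn}t=-k^2\operatorname{sn}s\operatorname{sn}t\operatorname{cn}(s+t)$$
gives
$$H_{t0}(s)=-k^2\operatorname{sn}(t)\,\nu_1^*(s+t)\,\nu_2^*(s),\qquad \nu_1^*=A'\operatorname{cn},\quad \nu_2^*=B\operatorname{sn}.$$
Here $\nu_1,\nu_2$ are nonzero finite complex measures, because $\operatorname{cn}$ and $\operatorname{sn}$ have absolutely convergent Fourier series.

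By (7) and continuity in $t$, $(e^{it\cdot}\nu_1)*\nu_2$ vanishes on $(0,\infty)$ for all $t$. So $\nu_1\otimes\nu_2$ vanishes on $\{x_1+x_2>0\}$, and $\nu_1$ is carried by a left half-line. Thus $\nu_1^*\in\mathbb K$, and it is holomorphic in the lower half-plane and continuous up to the boundary.

The zeros of $\operatorname{cn}$ are the points $(2j+1)\mathsf K+2ij'\mathsf K'$, where $\mathsf K,\mathsf K'$ are the complete elliptic integrals. Hence $A'=\nu_1^*/\operatorname{cn}$ extends holomorphically to the lower half of the strip $|\operatorname{Re}s|<\mathsf K$.

Subtract the transform of $F'|_{(-\infty,0]}$ and apply Morera's theorem. The transform of $F'|_{(0,\infty)}$ then extends to the whole strip. The Laplace transform of a positive measure is singular at its abscissa of convergence (Landau's theorem), so $\int_0^\infty e^{yx}F'(dx)<\infty$ for all $y$.

Therefore $A'$ is holomorphic in the whole lower half-plane, and $\nu_1^*$ vanishes at $\mathsf K-2ij\mathsf K'$ for every $j\ge1$. This violates the Blaschke condition. □

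### 6.4 Proof of Theorem 2.2

We begin with a qualitative statement.

**Lemma 6.4.** *Let $\omega_k\to\omega_\infty$ in $\mathcal P$, where $\omega_\infty$ satisfies the assumptions of Theorem 2.1. If $\omega'_k\in\mathcal P$ and $d(\omega_k,\omega_k')\to0$, then $\omega'_k\to\omega_\infty$.*

*Proof.* We have $q'_k\to q_\infty$ locally uniformly, and $B'_k\ge|q'_k|$. So $(G'_k)$ is tight, and then so is $(F'_k)$.

For $\phi\in C_c^\infty(0,\infty)$, Fourier inversion gives
$$\mathbb E'_k[\phi(Y_1)e^{itY_2}]\to\mathbb E_\infty[\phi(Y_1)e^{itY_2}].$$
Choose $\phi\ge0$ with $\mathbb E_\infty\phi(Y_1)>0$. Lévy's continuity theorem then shows that $(\theta'_k)$ is bounded. Every limit point of $(\omega'_k)$ lies in $\mathcal P$ and has the same $q$ and $\Psi$ as $\omega_\infty$, so Theorem 2.1 applies. □

Suppose that Theorem 2.2 fails. Then there are sequences $\omega=\omega_k\in\mathcal C$ and $\omega'=\omega'_k\in\mathcal P$ with $0<d\to0$ and $d/\epsilon\to0$, where

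$$g=B'/B,\qquad \epsilon=|\theta'-\theta|+\sup_t\frac{B(t)^2}{\rho(t)}\big(|g(t)-1|\wedge1\big).$$

We mostly omit the index $k$ and pass freely to subsequences. By compactness and Lemma 6.4, both sequences converge to some $\omega_\infty\in\mathcal C$. By (A3),
$$C^{-1}\langle v\rangle^{-\ell}\le B(t+v)/B(t)\le C\langle v\rangle^\ell.$$

**Step 1: an a priori bound.** Take $x_0>0$ in the support of $F_\infty$. Choose a Schwartz function $\chi\ge0$ with $\chi\ge1$ on $[-1,1]$ and $\chi^*$ compactly supported in $(-x_0,x_0)$. For $u(y)=e^{ity}\chi^*(y-x_0)$,

$$\mathbb E'\big[u(Y_1)\overline{u(Y_2-\theta')}\big]=\int\Big|\int\chi(v)e^{iv(x-x_0)}B'(t+v)\,dv\Big|^2F'(dx).$$

Under $\omega$, the same expectation has modulus at most $CB(t)^2$. The two expectations differ by at most $Cd\rho(t)$, because $u$ is supported in $(0,\infty)$.

Put $P=B+\sqrt{d\rho}$, $S(t)=\int\chi(v)B'(t+v)\,dv$ and $L_0=\sup S/P<\infty$. Since $\int_{t-1}^{t+1}B'\le L_0P(t)$, we have $\int|v|\chi(v)B'(t+v)\,dv\le CL_0P(t)$. Restricting the integral above to $|x-x_0|<r$ gives
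$$S(t)\le CrL_0P(t)+C\,F'\big((x_0-r,x_0+r)\big)^{-1/2}P(t).$$

Fix $r$ with $Cr\le1/2$. For large $k$ the $F'$-mass is bounded below, so $L_0\le C$. We obtain

$$\int_t^{t+1}B'\le C\big(B(t)+\sqrt{d\rho(t)}\big),\qquad \int_t^{t+1}|g-1|\le C\frac{\epsilon\rho(t)}{B(t)^2}. \tag{20}$$

The second bound follows from the definition of $\epsilon$ if $\epsilon\rho/B^2<1$ on $[t,t+1]$, and from the first bound otherwise.

For real $\phi\in C_c^\infty(0,\infty)$, write $\phi(y)=\int\check\phi(v)e^{ivy}dv$, and put $K=\check\phi A$ and $K'=\check\phi A'$. Then
$$\mathbb E[\phi(Y_1)e^{it(Y_2-Y_1)}]=e^{i\theta t}B(t)\,(K*B)(t),$$
and therefore

$$e^{i(\theta'-\theta)t}B'(t)\,(K'*B')(t)-B(t)\,(K*B)(t)=O(d\rho(t)). \tag{21}$$

We also have

$$A'-A=(q'-q)/B-A'(g-1). \tag{22}$$

The kernels $K,K'$ converge locally uniformly to $K_\infty$ and are dominated by the rapidly decreasing function $|\check\phi|$. Together with (20), this makes all the convolutions below converge locally uniformly. Put
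$$W(x)=K_\infty^*(x)=\mathbb E_\infty\phi(X+x).$$

**Step 2: bounded frequencies.** We may assume that $(\theta'-\theta)/\epsilon\to\vartheta$, and that $a_k=(g-1)/\epsilon$ converges weak-$*$ on bounded intervals to some $a$ with $|a|\le\rho/B_\infty^2$. Divide (21) by $\epsilon B(t)$ and use (22). Locally uniformly in $t$,

$$(a_k(t)+i\vartheta t)\,(K_\infty*B_\infty)(t)\to\big((aK_\infty)*B_\infty\big)(t)-\big(K_\infty*(aB_\infty)\big)(t).$$

By (A4), for each $t$ there is a $\phi$ with $(K_\infty*B_\infty)(t)\ne0$. Hence $a_k\to a$ locally uniformly, and $a$ is continuous and even with $a(0)=0$. For all $\phi$ and $t$,
$$\int\check\phi(v)A_\infty(v)B_\infty(v-t)\,\big[a(v)-a(v-t)-a(t)-i\vartheta t\big]\,dv=0 .$$

This is setting (L), so Proposition 6.1 gives $a=0$ and $\vartheta=0$. By the definition of $\epsilon$, there are then $t_k\to\infty$ with

$$|g(t_k)-1|\wedge1\ge\lambda_k/2,\qquad \lambda_k=\epsilon\rho(t_k)/B(t_k)^2. \tag{23}$$

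In particular, $\lambda_k\le2$ and $d\rho(t_k)/B(t_k)^2=o(\lambda_k)$.

**Step 3: $\lambda_k\to0$.** Let $h_k(v)=B'(t_k+v)/B(t_k)$. By (20), we may assume that $h_k(v)\,dv$ converges vaguely to a measure $\nu$ with $\sup_v\nu([v,v+1])<\infty$. We may also assume that $e^{i(\theta'-\theta)t_k}\to\zeta$. From (21) and (A3),

$$h_k\,(K'*h_k)\to\bar\zeta\,W(0)\ \text{ locally uniformly},\qquad\text{so}\qquad (K_\infty*\nu)\,\nu=\bar\zeta\,W(0)\,dv. \tag{24}$$

By (A4), we can choose $\phi\ge0$ with $W(0)>0$. Since $K_\infty*\nu$ is bounded, (24) gives $\nu\ge C^{-1}dv$ and $\zeta\,K_\infty*\nu\ge0$. On the other hand,
$$\int_{-R}^RK_\infty*\nu=W(0)\,\nu([-R,R])+O(1)\qquad\text{as }R\to\infty.$$
Hence $\zeta=1$.

By (24), $K_\infty*\nu$ is now real for every real $\phi$. Taking Fourier transforms gives
$$\big(W(x)-W(-x)\big)\,\nu^*=0 .$$
For each $x>0$, some $\phi$ has $W(x)\ne W(-x)$. Otherwise $\mathbb P_\infty(X>y-x)=\mathbb P_\infty(X>y+x)$ for all $y\ge0$, and iteration gives $\mathbb P_\infty(X>0)=0$.

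Thus $\nu^*$ is supported at zero. So $\nu$ has a polynomial density, which must be constant, and by (24) the constant is one. Then (24) gives $h_k\to1$ locally uniformly. In particular $g(t_k)\to1$, and (23) yields $\lambda_k\to0$.

**Step 4: linearization at high frequency.** Let $\Delta_k(v)=(g(t_k+v)-1)/\lambda_k$. Then $|\Delta_k|\le1+o(1)$ locally uniformly. So we may assume that $\Delta_k$ converges weak-$*$ on bounded intervals to a bounded real function $\Delta$.

Fix $\phi\ge0$ with $W(0)>0$. At $t=t_k+v$, locally uniformly in $v$,

$$\frac{(K*B)(t)}{B(t)}\to W(0),\qquad \frac{\big(K'*(B'-B)\big)(t)}{\lambda_kB(t)}\to(K_\infty*\Delta)(v),\qquad \frac{\big((K'-K)*B\big)(t)}{B(t)}=O(\epsilon)=o(\lambda_k).$$

The last estimate uses (20), (22) and $\rho(t_k)\to\infty$. Taking moduli in (21), we find that
$$\Delta_k\to-\frac{(\operatorname{Re}K_\infty)*\Delta}{W(0)}\qquad\text{locally uniformly.}$$
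This limit must equal $\Delta$, so
$$\big(2W(0)+W(x)+W(-x)\big)\,\Delta^*=0 .$$
The multiplier is smooth and positive, hence $\Delta=0$. This contradicts $|\Delta_k(0)|\ge1/2$, which follows from (23). □

### 6.5 Proof of Proposition 3.1 and Theorem 3.2

By construction, $d(\omega,\hat\omega)\le2\hat d(\omega)+1/M$. The empirical transforms converge locally uniformly almost surely, and $\rho\to\infty$, so $\hat d(\omega)\to0$. Lemma 6.4 gives Proposition 3.1. Theorem 2.2 and Lemma A.2 give (4).

For (5), condition on the eligible units. Define $\tilde f$ by $\tilde f^*=q/\tilde B$, and let $\tilde f_m$ be its truncation to frequencies in $[-m,m]$. Put
$$V_m^2=\int_{-m}^m|\hat q_n-q|^2,\qquad T_m=\max_{|t|\le m}\tilde B^{-2}.$$
With $m'=m\vee\hat m$, the definition of $\hat m$ and the inequality $2xy\le x^2/4+4y^2$ give

$$\|\hat f_{\hat m}-\tilde f\|^2\le\|\tilde f_m-\tilde f\|^2+\tfrac14\|\hat f_{\hat m}-\tilde f_m\|^2+\tfrac2\pi T_{m'}V_{m'}^2+\widehat{\rm pen}(m)-\widehat{\rm pen}(\hat m).$$

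Consequently,

$$\|\hat f_{\hat m}-\tilde f\|^2\le3\|\tilde f_m-\tilde f\|^2+4\,\widehat{\rm pen}(m)+\frac4\pi\sum_{j\in\mathcal M_n}T_j\Big(V_j^2-\frac{8j}n\Big)_+. \tag{25}$$

Write $V_j$ as a supremum over the unit ball of $\mathbb L^2[-j,j]$. Lemma A.3 applies with $b_0^2=2j$, $H_0^2=2j/n$ and $v_0=C\sqrt j\ge\int_{-2j}^{2j}|q|$. It yields

$$\sum_{j\in\mathcal M_n}j^{2\ell}\,\mathbb E\big(V_j^2-8j/n\big)_+\le C/n. \tag{26}$$

Let $\Omega$ be the event
$$d(\omega,\hat\omega)\le d_0\wedge\frac{\log M}{2C_0\sqrt M}.$$
By Lemma A.2, $\mathbb P(\Omega^c)\le CM^{-2}$. Since always $\tilde B\ge M^{-1/4}$, inequalities (25) and (26) with $m=1$ bound the conditional risk by $C\sqrt M$. So $\Omega^c$ contributes at most $C/M$.

On $\Omega$, Theorem 2.2 gives $|\hat G^*/B-1|\wedge1\le k_M^2/(2B^2)$. Considering $B\ge k_M$ and $B<k_M$ separately, we get
$$\tilde B\ge B/2,\qquad |B/\tilde B-1|\le1\wedge(k_M^2/B^2).$$
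Hence $T_j\le4\max_{|t|\le j}B^{-2}\le Cj^{2\ell}$, and
$$\|\tilde f-f\|^2+\|\tilde f-\tilde f_m\|^2\le5\|f-f_m\|^2+\int_{-m}^m|A|^2\big(1\wedge k_M^4/B^4\big).$$
Together with (25) and (26), these bounds prove (5). □

## A Appendix

We recall some facts about functions of bounded type, see Garnett (2007). Let $\mathcal H^\infty$ be the algebra of bounded holomorphic functions in the lower half-plane, and let $\mathbb K$ be its field of fractions. Elements are identified with their boundary values. The field $\mathbb K$ is translation invariant and contains the polynomials and the functions $e^{i\alpha s}$, $\alpha\in\mathbb R$.

- The transform of a finite measure lies in $\mathcal H^\infty$ if and only if the measure is carried by $(-\infty,0]$.
- A nonzero $r\in\mathbb K$ satisfies $\int|\log|r(s)||\,(1+s^2)^{-1}ds<\infty$. In particular, it is nonzero a.e.
- Its zeros satisfy the Blaschke condition $\sum|\operatorname{Im}z|/(1+|z|^2)<\infty$. In particular, an element with a nonreal period is constant.
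- It factors as $(J_1/J_2)\,O$, where $O$ is outer and $J_1,J_2$ are coprime inner functions. We call $J_1$ the numerator and $J_2$ the denominator. An inner function is the product of a Blaschke product, a factor given by a singular measure on $\mathbb R$, and $e^{-i\alpha s}$ with $\alpha\ge0$.
- If $J_2$ is constant and $r$ is bounded on $\mathbb R$, then $r\in\mathcal H^\infty$. If all zeros and poles of $r$ have even order, then $r$ is a square in $\mathbb K$.

**Lemma A.1.** *Let $r\in\mathbb K$ be nonconstant.*

*(a) The set $Z(r)$ of those $\zeta\in\mathbb C$ for which the numerator of $r-\zeta$ is not a Blaschke product is a Borel set, and its compact subsets have logarithmic capacity zero.*

*(b) The boundary values of $r$ on a set of positive measure cannot lie in a compact set of capacity zero.*

Both statements are classical. Part (b) is the theorem of Frostman and Nevanlinna, see Nevanlinna (1970). Part (a) is the meromorphic form of Frostman's theorem on inner functions, and we include the argument.

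*Proof of (a).* Transfer to the disc, and write $r=h_1/h_2$ with bounded $h_1,h_2$ whose inner factors are coprime. Let $u_\zeta\ge0$ be minus the log-modulus of the singular factor of $h_1-\zeta h_2$. It is a limit of differences of Poisson integrals, hence Borel in $\zeta$, and $Z(r)=\{\zeta:u_\zeta(0)>0\}$.

A compact subset of $Z(r)$ with positive capacity would carry a probability $\nu$ whose potential $p_\nu(z)=\int\log|z-\zeta|\,\nu(d\zeta)$ is continuous. Then $p_\nu(z)\ge\log^+|z|-C$. Put
$$V=\int\log|h_1-\zeta h_2|\,\nu(d\zeta)=\log|h_2|+p_\nu(r),\qquad u=\int u_\zeta\,\nu(d\zeta)>0.$$

The function $V+u$ is at most the Poisson integral of the boundary values of $V$. Since $V$ converges radially to these values a.e., $u$ has radial limit zero a.e. So $u=-\log|S|$ for a nonconstant singular inner function $S$. Then $|h_1|\vee|h_2|\le Ce^V\le C|S|$, and $S$ divides both $h_1$ and $h_2$, a contradiction. □

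The next lemma is a bivariate form of a bound of Neumann and Reiß (2009).

**Lemma A.2.** *Under the assumptions of Theorem 3.2, uniformly over $\mathcal C$ and for all $x>0$,*
$$\mathbb P\big(\hat d(\omega)>CM^{-1/2}+x\big)\le e^{-Mx^2/8}.$$

*Proof.* We may take $p\le2$, so that $|e^{ix}-e^{iy}|^2\le4|x-y|^p$. Consider the functions indexed by $|s|+|t|\le T$. Their empirical $\mathbb L^2$ covering numbers are polynomial in $T$, the inverse radius and the empirical $p$-th moments.

For $T\ge e$, symmetrization and Dudley's bound therefore give an expected supremum of at most $C\sqrt{\log T/M}$. Summing over the shells with radii $T_j=\exp(2^j)$ gives
$$\mathbb E\hat d(\omega)\le CM^{-1/2}\sum_j2^{-j/2}.$$
One unit changes $\hat d(\omega)$ by at most $4/M$, so the bounded differences inequality completes the proof. □

**Lemma A.3** (Talagrand's inequality; Klein and Rio, 2005, in the integrated form used by Comte et al., 2006). *Let $V$ be the supremum of the absolute centered empirical means of $n$ i.i.d. variables over a countable class of functions. Suppose that the functions are bounded by $b_0$, that their variances are at most $v_0$, and that $\mathbb EV\le H_0$. Then, for a universal constant $C$,*
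$$\mathbb E(V^2-4H_0^2)_+\le C\Big(\frac{v_0}ne^{-nH_0^2/(Cv_0)}+\frac{b_0^2}{n^2}e^{-nH_0/(Cb_0)}\Big).$$
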